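# Who Arrives First? Reversal of the Pecking Order in the Stackelberg Flocking Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the flock formation game of Wang, Moharrami and Liu with $n$ agents, and ask whether the order of arrival reflects the order of strength. Suppose that the gaps between territories are large relative to the predation risk, the spread of strengths, and the cost of arriving one flocking window earlier, and that the two weakest agents are evenly matched relative to the risk. We show that in every sufficiently accurate subgame perfect equilibrium (SPE) these two form the only flock, and the second weakest arrives last. If moreover all agents are evenly matched and the rewards are linear, concave, or convex by a margin, then the other $n-2$ agents arrive in exactly the *reverse* order of strength, at times we determine up to a vanishing error. These results hold for approximate SPEs in continuous time and for exact SPEs on fine grids. In discrete time, every ordering of the $n-1$ strongest agents is the unique SPE outcome on some open set of parameters.

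## I. Introduction

A migrant that reaches the breeding ground early obtains a good territory, and an early journey is cheaper for a strong individual than for a weak one. It is therefore natural to read the order of arrival as a ranking by strength. Kokko [1] gave this reading a game-theoretic basis: in her competition-only model, when the marginal cost of advancing arrival is always larger for weaker individuals, they arrive from strongest to weakest.

Wang, DuBay and Liu [2] added a benefit of traveling together for agents that arrive at exactly the same time, and Wang and Liu [4] added a choice of route to the two-agent version. The work closest to ours is that of Wang, Moharrami and Liu [3], who extend the benefit to arrivals within a time window and solve the resulting game for two agents. They find a first-mover disadvantage: the follower can step just ahead of the leader, take the better territory, and keep the leader's company.

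We ask what this disadvantage does to the pecking order of a whole population. One might expect it to exchange a few neighbors. We show that it can turn the order around. For evenly matched agents, well separated territories, and the reward shapes of Theorem 2, the order of arrival is
$$n-2,\ n-3,\ \dots,\ 2,\ 1,\ n,\ n-1,$$
where Agent 1 is the strongest. An arbitrarily small risk and an arbitrarily narrow window suffice, provided the strengths are close enough. None of the $n-2$ reversed agents actually flocks: their order is set by the company that a rival *could* gain by overtaking them.

The game is related to sequential all-pay auctions. The role of the order of moves there has been studied for a single prize, with complete information [5] and with private information [6]; in the latter, later movers have higher expected payoffs. Those models have no benefit from proximity. We are not aware of published results on the arrival order in the game of [3] with more than two agents.

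Section II presents the model. Sections III and IV treat continuous and discrete time, respectively. Section V compares the results with earlier ones, and Section VI concludes. Full proofs are in the Appendix.

## II. Game Model and Preliminaries

We use the model of [3] with $n\ge3$ agents. Their strengths are $\beta_1>\dots>\beta_n>0$, and the territories have values $E_1>\dots>E_n>0$. Agent $i$ picks an arrival time $t_i$. We describe it by the *lead* $x_i=t_o-t_i$ over the optimal time $t_o$. Negative leads are allowed.

Leads lie in a set $X$, which is either $\mathbb R$ or a grid $\frac1q\mathbb Z$ with $q$ a positive integer. We put $q=\infty$ when $X=\mathbb R$. The two games of [3] are $q=\infty$ and $q=1$.

### A. Assumptions

(1) Agents commit publicly to their leads in the order $1,\dots,n$.

(2) Agent $j$ is *ahead of* Agent $i$, and $i$ is *behind* $j$, if $x_j>x_i$, or if $x_j=x_i$ and $j<i$.

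(3) Territories are taken in order of arrival: if $b_i$ agents are behind Agent $i$, it receives $E_{n-b_i}$.

### B. The utility function

Two agents are *neighbors* if their leads differ by at most $1$. Let $N_i$ be one plus the number of neighbors of $i$. With nominal risk $r>0$,
$$u_i=E_{n-b_i}-\frac{x_i^2}{\beta_i}-\frac r{N_i}.$$
Narrowing the window is equivalent to scaling up all strengths. We write
$$e(k)=E_{n-k}-E_n,\qquad \delta_k=e(k)-e(k-1),\qquad \delta=\min_{1\le k<n}\delta_k,\qquad D=E_1-E_n.$$
Thus $e(k)$ is the reward for being ahead of $k$ agents.

An *$\varepsilon_0$-SPE* is a pure strategy profile in which, after every history, the agent to move can gain at most $\varepsilon_0$ by changing its lead. Utilities are bounded above, so backward induction produces one for every $\varepsilon_0>0$. On a grid it also produces an exact SPE ($\varepsilon_0=0$), because all but finitely many leads are worse than $0$ whatever follows.

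### C. Key results of [3] for two agents

In continuous time, the stronger agent arrives first in each pure SPE found in [3]. If $(E_1-E_2)\beta_2>\sqrt{2r\beta_2}+1$ and $\beta_1$ is close enough to $\beta_2$, there is no pure SPE [3, Theorem 1]: the leader concedes, and the follower wants to precede it by an infinitesimal amount. This is why we work with approximate equilibria and fine grids. In discrete time, either agent may arrive first [3, Theorem 2].

Our proofs use two ideas from [3], namely stepping just ahead of a rival and choosing a tipping point that deters this move. They do not rely on its theorems.

## III. The Continuous-time Game

This section treats $X=\mathbb R$ and grids together. Define
$$c(x)=\frac{x^2}{\beta_n},\qquad \kappa=\sqrt{\frac{8D}{\beta_n}},$$
$$\varepsilon=\varepsilon_0+\frac\kappa q+2D\Big(1-\frac{\beta_n}{\beta_{n-1}}\Big),\qquad 
\gamma=\varepsilon_0+\frac\kappa q+2D\Big(1-\frac{\beta_n}{\beta_1}\Big),\qquad \lambda=r+\gamma .$$
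Here $\kappa$ bounds the cost of advancing by one window. The number $\varepsilon$ measures the mismatch of the two weakest agents, and $\gamma\ge\varepsilon>0$ measures that of the whole population. Both include the accuracy of the equilibrium and of the grid. We assume
$$\delta>(n+2)\lambda+2\kappa\qquad\text{and}\qquad \varepsilon\le \frac r{25n}.\tag{H}$$

Our first result needs no assumption on the shape of the rewards.

**Theorem 1.** *Assume (H). In every $\varepsilon_0$-SPE:*

1. *Agent $n-1$ arrives last, Agent $n$ arrives second to last, and $c(x_n)\le3\varepsilon$.*
2. *These two agents are neighbors, and no other two agents are.*
3. *$u_{n-1}<E_n$, whereas $u_i\ge E_n+\delta-3\lambda$ for all $i\ne n-1$.*

*Proof Sketch.* To stay ahead of Agent $n$, Agent $n-1$ must deter a rival that would have its company while it travels alone. It prefers to concede. An earlier agent can then get ahead of both while paying to deter only one at a time, which leaves it a surplus of nearly $\delta$ or more. We prove this by backward induction over a class of histories that contains the equilibrium path and the deviations we need. ∎

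We now find the order of the other agents, for two families of rewards. For $1\le s\le n-2$, define a *price* $p_s$ as follows.

**Type A** (linear or concave rewards): $\delta_1\ge\delta_2\ge\dots\ge\delta_{n-1}$. Set
$$p_s=E_{n-s}-E_n+\frac r6 .$$

**Type B**: $\delta_k\ge\delta_1+r$ for all $k\ge2$. This includes all strictly convex $e$ when $r$ is small. Set
$$p_s=E_{n-s-1}-E_{n-1}.$$

**Theorem 2.** *Assume (H) and one of the following:*

*(i) the rewards are of Type A or B, and $18n^2\gamma\le\min\{r,\sqrt{\delta/\beta_n}\}$;*

*(ii) the rewards are of Type A, and $\delta_k-\delta_{k+1}\ge\lambda$ for $2\le k\le n-2$.*

*Then in every $\varepsilon_0$-SPE the agents arrive in the order $n-2,\dots,2,1,n,n-1$, and*
$$p_i-3n\varepsilon\ \le\ c(x_i)\ \le\ p_i+5\varepsilon+\gamma\qquad(1\le i\le n-2).$$

*Proof Sketch.* The $s$-th place ahead of the flock costs about $p_s$ or more, since otherwise a member of the flock would overtake its occupant. In Type A the binding threat is that both members move. This lowers their risk from $r/2$ to $r/3$ and explains the term $r/6$.

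Each agent can secure essentially the surplus of the lowest place not yet accounted for, and higher places offer no more. Moreover, a higher place bought at its price is unsafe while a lower one is vacant: the agent meant to fill the vacancy would rather overtake the occupant and gain its company. So the places are filled from the back. ∎

**Corollary 1.** *Fix $r>0$, $\beta>0$ and rewards of Type A or B with $(n+2)r+2\sqrt{8D/\beta}<\delta$. Let all strengths tend to $\beta$, and let $\varepsilon_0$ and $1/q$ tend to $0$. Along any sequence of $\varepsilon_0$-SPEs, the arrival order is eventually $n-2,\dots,1,n,n-1$, and*
$$t_i\to t_o-\sqrt{\beta p_i}\quad(i\le n-2),\qquad t_n\to t_o .$$

*Proof.* Here $\gamma\to0$, so (H) and (i) eventually hold. ∎

Under (ii), only the two weakest agents need to be close on the scale of $r$. The other differences in strength can stay fixed as $r\to0$.

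**Example 1.** Let $n=5$, $X=\mathbb R$, $E=(47,37,26,14,1)$, $r=0.5$, $\varepsilon_0=0.001$, and let the strengths be $(201,\,200.6,\,200.3,\,200.005,\,200)$. Then $\varepsilon<0.0034$, $\lambda<0.96$ and $\kappa<1.36$, so (H) and (ii) hold. The leads of Agents 1, 2, 3 lie in $[51.0,52.1]$, $[70.7,71.5]$ and $[84.8,85.6]$. Agents $1,\dots,5$ receive the territories $26,37,47,1,14$.

## IV. The Discrete-time Game

We now take $X=\mathbb Z$ and exact SPEs. When strengths are large, a time step is cheap, and Theorem 1 and Theorem 2(ii) apply with $q=1$. When a step costs about as much as a territory gap, the grid protects an agent from being overtaken. The order of the $n-1$ strongest agents is then unrestricted.

**Theorem 3.** *Let $\pi$ be any permutation of $\{1,\dots,n-1\}$. Put $\alpha=\frac1{2n}$, $\rho_0=0$ and $\rho_{\pi(i)}=(n-i)\alpha$. Suppose that*
$$|e(k)-k^2-\rho_k|<\frac\alpha6\ \ \text{for all }k,\qquad 0<r<\frac\alpha6,\qquad 1<\beta_n<\dots<\beta_1<1+\frac{\alpha}{6n^2}.$$
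*Then every SPE of the discrete-time game has $t_i=t_o-\pi(i)$ for $i<n$, and $t_n=t_o$.*

*Proof Sketch.* A lead of $k$ pays for itself only if at least $k$ agents end up behind. A counting argument shows that joining an occupied time never achieves this. Each agent therefore takes the free lead $k$ with the largest surplus $\rho_k$. ∎

In these equilibria all agents arrive at consecutive times, so they form one chain of neighbors. The strengths and the risk can be the same for all $\pi$. Changing each territory value by less than $1/2$ then produces all $(n-1)!$ orders.

## V. Discussion

Table I compares the arrival orders.

**Table I. Arrival orders in equilibrium**

| Game | Order of arrival |
|---|---|
| No flocking benefit, ordered marginal costs [1] | $1,2,\dots,n$ |
| Strict flocking, two agents [2], [3] | Agent 1 no later than Agent 2 |
| Window, two agents, continuous time [3] | $1,2$ when a pure SPE exists |
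| Window, two agents, discrete time [3] | either order |
| Window, under (H) | $\dots,n,n-1$ |
| Window, under Theorem 2 | $n-2,\dots,1,n,n-1$ |
| Window, discrete time, suitable parameters | any order ending with $n$ |

Marginal costs in our game are strictly ordered by strength, as in [1]. Corollary 1 shows that this ordering no longer ensures a sorted arrival once a window is present. For each small fixed $r$, sufficiently close strengths give the reversed order. The pattern also survives as $r\to0$, since the prices $p_s$ remain at least $\delta$ apart.

Theorems 2 and 3 have different causes. The first is driven by flocking and persists as the grid is refined. The second is driven by the coarse grid, and the risk plays no role in its proof.

Finally, competition among nearly identical agents does not exhaust the value of the territories. By Theorem 1, every agent but one earns well above $E_n$. The exception is the second weakest agent, and not the first mover.

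## VI. Conclusion

We examined whether arrival order reveals strength in the $n$-agent flock formation game. Under the hypotheses of Theorem 2 it ranks the $n-2$ strongest agents backwards, and in discrete time it can rank the $n-1$ strongest arbitrarily. We have not optimized the constants in (H). We have also not determined the order of the first $n-2$ agents for rewards outside Types A and B, or whether all $n!$ orders occur in discrete time.

## Appendix

### A. Conventions for Theorems 1 and 2

Assume (H) and fix an $\varepsilon_0$-SPE. Put
$$\mu=(n-1)\lambda,\qquad \theta=\delta-3\lambda,\qquad \tau=3n\varepsilon .$$
Since $n\ge3$,
$$\theta-\mu>2\kappa,\qquad D\ge2\delta>10\lambda+4\kappa,\qquad \tau+3\varepsilon<r/6.\tag{1}$$

Let $L=\sqrt{2D\beta_n}=4D/\kappa>16$. On $[-L,L]$ the function $c$ is at most $2D$ and is $\kappa$-Lipschitz. After any history, an agent following its strategy earns at least $E_n-r-\varepsilon_0$, since it could choose $0$. Hence $(\beta_n/\beta_i)c(x_i)\le D+\lambda\le1.1D$. As $\beta_n/\beta_i\ge1-\gamma/(2D)\ge0.95$, this gives $|x_i|\le0.77L<L-2$. All leads used below lie in $[-L,L]$.

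Define
$$g_i=e(b_i)-c(x_i),\qquad v_i=g_i-r/N_i .$$
We call $v_i$ the *payoff*. Since $u_i-E_n-v_i=(1-\beta_n/\beta_i)c(x_i)$, we have the following.

**(O)** After any history, a deviation raises the mover's payoff by at most $\gamma$. For Agents $n-1$ and $n$ it raises it by at most $\varepsilon$.

To *pass* an earlier mover $a$ is to choose a lead in $(x_a,x_a+1]$ of cost at most $c(x_a)+\varepsilon$. This is always possible; on a grid, take $x_a+1/q$. The passer is ahead of $a$ and has $a$ as a neighbor, so its risk is at most $r/2$.

For a history $h=(x_1,\dots,x_m)$, let
$$B_h(z)=\#\{i\le m:x_i<z\},\qquad M(h)=\sup_{z\in X}\,[e(B_h(z))-c(z)]\ \ge0 .$$
Agents $m+1,\dots,n$ are the *remaining* agents. A remaining agent choosing $z$ has at least $B_h(z)$ agents behind it, with equality if it is the rearmost remaining agent. So in the equilibrium continuation of $h$,
$$v_i\ge M(h)-\lambda\ \text{ for all remaining }i,\qquad g_i\le M(h)\ \text{ for the rearmost remaining }i.\tag{2}$$
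By (O) and the deviation to $0$, we also have $v_{n-1},v_n\ge-r-\varepsilon$.

### B. Proof of Theorem 1

Call a history $h$ of length $m\le n-2$ *regular* if $M(h)\le m\lambda$ and $c(x_i)\le D-\theta$ for all $i\le m$. For such a history,
$$M(h)+r/2+2\varepsilon\le\mu.\tag{3}$$

**Lemma 1.** *In the equilibrium continuation of a regular history:*

*(a) among the remaining agents, $n-1$ is rearmost and $n$ is next;*

*(b) $v_n\ge\delta-2r\ge\theta$, and $v_i\ge\theta$ for every remaining $i\le n-2$;*

*(c) if $k\ne n-1$ is a remaining agent and $a$ is any agent ahead of $k$, then $x_a>|x_k|+2$.*

*Proof.* Whenever $n-1$ is behind $n$, the deviation in which $n$ passes $n-1$ shows that
$$v_n\ge g_{n-1}+\delta-r/2-2\varepsilon\ge\delta-2r .$$
So (a) implies the first part of (b). We prove (a) and (b) by downward induction on $m$.

**Base case: $m=n-2$.** Suppose $n$ is behind $n-1$. Then $v_n\le M(h)$. Let $a$ be the frontmost agent. Since $n$ could pass $a$,
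$$v_n\ge D-c(x_a)-r/2-2\varepsilon.\tag{4}$$
By (3), $c(x_a)\ge D-\mu$. Every agent in $h$ has cost at most $D-\theta$, so $a=n-1$. Also $b_n\le n-2$ and $v_n\ge-r-\varepsilon$ give $c(x_n)\le D-\delta+r+\varepsilon\le D-\theta$. As $\theta-\mu>2\kappa$, Agent $n-1$ has no neighbor. Thus (4) gives
$$v_{n-1}=D-c(x_{n-1})-r\le v_n-r/2+2\varepsilon .$$
But by choosing $x_n$, Agent $n-1$ would have at least $b_n$ agents behind it and all of $n$'s present neighbors. It would earn at least $v_n$. This contradicts (O), since $r/2>3\varepsilon$.

**Inductive step.** Let $j=m+1\le n-2$, and put $\varphi(z)=e(B_h(z)+2)-c(z)$. Let $x$ be the largest point of $X$ with $\varphi(x)\ge\delta-2r$. It exists because $\varphi(0)\ge2\delta$, $\varphi(z)\to-\infty$ as $z\to\infty$, and $\varphi$ is left-continuous.

Let $h'=(h,x)$. For $z\le x$ we have $B_{h'}(z)=B_h(z)$. For $z>x$,
$$e(B_{h'}(z)+1)-c(z)<\delta-2r,\qquad e(B_{h'}(z))-c(z)<-2r.\tag{5}$$
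Hence $M(h')=M(h)$. Also $c(x)\le D-\delta+2r\le D-\theta$, so $h'$ is regular.

By induction, in the continuation of $h'$ we have $b_{n-1}=B_{h'}(x_{n-1})$ and $b_n=B_{h'}(x_n)+1$. Since $v_{n-1}\ge-2r$ and $v_n\ge\delta-2r$, (5) forces both agents to be behind $j$. So choosing $x$ gives $j$ at least $\varphi(x)-r\ge\delta-3r$. By (O), its actual payoff satisfies $v_j\ge\theta$.

Now let $h''=(h,x_j)$ record the actual choice. Then $c(x_j)\le D-\theta$. Since $g_j\ge\theta>M(h)$, the rearmost of $j,\dots,n$ is some $k>j$. By (2),
$$M(h'')-\lambda\le v_k\le M(h).$$
So $h''$ is regular. Induction gives (b), and shows that $k=n-1$ and that $n$ is next among $j+1,\dots,n$.

It remains to put $n$ behind $j$. Otherwise $b_j=B_h(x_j)+1$. By passing $j$, Agent $n-1$ would have at least $b_j$ agents behind it, so
$$M(h)\ge v_{n-1}\ge g_j-r/2-2\varepsilon .$$
By (3), $g_j\le\mu<\theta$, a contradiction. This proves (a).

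**Part (c).** By (a), Agent $a$ is ahead of both $n-1$ and $n$, so $a\le n-2$. By passing $a$, Agent $n-1$ would have at least $b_a-1\ge b_k$ agents behind it. Hence
$$M(h)\ge v_{n-1}\ge e(b_k)-c(x_a)-r/2-2\varepsilon .$$
By (3) and (b), $c(x_a)-c(x_k)\ge g_k-\mu>2\kappa$. Therefore $|x_a|>|x_k|+2$. Since $x_a\ge x_k$, we have $x_a=|x_a|$. ∎

*Proof of Theorem 1.* The empty history is regular. Lemma 1 gives the order of the last two arrivals and shows that no other pair are neighbors. It also gives item 3, because $u_i\ge E_n+v_i$ and $b_{n-1}=0$.

Suppose $n-1$ and $n$ are not neighbors. Then $v_{n-1}=-c(x_{n-1})-r$, so $c(x_{n-1})\le\varepsilon$. The deviation in which $n$ passes $n-1$ then shows that
$$v_n\ge\delta_1-r/2-3\varepsilon.\tag{6}$$
This contradicts $v_n\le\delta_1-r$. So they are neighbors, and $v_n=\delta_1-c(x_n)-r/2$.

Finally suppose $c(x_n)>3\varepsilon$, so that (6) fails. Let $n-1$ deviate to $0$, and let $z$ be the reply of $n$. Since $n$ could pass $n-1$, this reply earns at least $\delta_1-r/2-2\varepsilon>v_n+\varepsilon$. Suppose $|z|>1$.

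- If $z\le x_n$, then by Lemma 1(c) the reply has no neighbor and at most one agent behind it. It earns at most $\delta_1-r$, which is too little.
- If $z>x_n$, then $z$ would earn at least as much in the actual play, contradicting (O).

So $|z|\le1$, and the deviation gives $n-1$ at least $-r/2$. As $v_{n-1}=-c(x_{n-1})-r/2$, (O) gives $c(x_{n-1})\le\varepsilon$. This implies (6), a contradiction. ∎

### C. Proof of Theorem 2

Let $R_s=e(s+1)-p_s$. Thus $R_s=\delta_{s+1}-r/6$ in Type A and $R_s=\delta_1$ in Type B. In both types,
$$R_1\ge\dots\ge R_{n-2}\ge\delta-\tfrac r6,\qquad e(s)+\tfrac r6\le p_s\le D-\delta+\tfrac r6,\qquad p_{s+1}-p_s\ge\delta.\tag{7}$$

Let $z_1<\dots<z_{n-2}$ be the equilibrium leads of the first $n-2$ agents, and put $y_s=c(z_s)$. By Lemma 1(c), these leads are positive and more than $2$ apart. Define the permutation $\sigma$ by $x_i=z_{\sigma(i)}$. Then
$$v_i=g_i-r,\qquad g_i=R_{\sigma(i)}-(y_{\sigma(i)}-p_{\sigma(i)}).\tag{8}$$

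**Lemma 2.** *$y_s\ge p_s-\tau$ for all $s$.*

*Proof.* **Type B.** By passing the agent at $z_s$, Agent $n$ would earn at least $e(s+1)-y_s-\varepsilon-r/2$. Since $v_n\le\delta_1-r/2$, (O) gives $y_s\ge p_s-2\varepsilon$.

**Type A.** Put $\tau_s=3(n-1-s)\varepsilon$. We show that $y_s\ge p_s-\tau_s$ for all $s$. If not, take the largest $s$ for which this fails, and let $n-1$ deviate by passing the agent at $z_s$. Agent $n$ could pass $n-1$ in turn, so its reply earns at least
$$W=e(s+1)-y_s-r/2-3\varepsilon\ >\ R_s+\tau_{s+1}-r/2 .$$
Suppose the reply is not a neighbor of $n-1$. Then it has at most one neighbor, and there are three cases.

- It is behind $n-1$. It then earns at most $M(x_1,\dots,x_{n-2})$. This is at most $\lambda$, by (2) and $v_{n-1}\le0$, and $\lambda<W$.
- It is ahead of $n-1$ and of exactly $s$ of the $z_k$, and has no neighbor. It earns at most $e(s+1)-y_s-r<W$.
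- It is ahead of exactly $s'>s$ of the $z_k$; or it is ahead of exactly $s$ of them and is a neighbor of $z_{s'}$ with $s'=s+1$. Using $\kappa\le\delta$ in the latter case, it earns at most
$$e(s'+1)-y_{s'}-r/2\le R_{s'}+\tau_{s'}-r/2<W.$$

All three are impossible. So after the deviation, $n-1$ has at least two neighbors and earns at least
$$e(s)-y_s-\varepsilon-r/3>-r/2+2\varepsilon .$$
This contradicts (O), since $v_{n-1}\le-r/2$. ∎

**Lemma 3.** *Let $4\varepsilon\le\eta\le r/6$ and $i\le n-2$. Then*
$$g_i\ge R_i-\eta-\varepsilon-\gamma .$$
*If moreover $i\ge2$ and $w=\max_{k<i}x_k$ satisfies $c(w)<p_i+\eta\le c(w+1)$, then*
$$g_i\ge R_i+r/3-\eta-\varepsilon-\gamma .$$

*Proof.* **Step 1: the deviation.** Let $w_1<\dots<w_{i-1}$ be the equilibrium leads of the first $i-1$ agents. As $w_k\ge z_k$, Lemma 2 gives $c(w_k)\ge p_k-\tau$.

Let $s\in\{1,\dots,i\}$ be the least index such that $c(w_k)\ge p_{k+1}+\eta$ for all $s\le k<i$. Let $\xi$ and $\xi'$ be the least nonnegative points of $X$ with
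$$c(\xi)\ge p_s+\eta,\qquad c(\xi')\ge p_s+\eta+r/6 .$$
Each of these costs exceeds its bound by at most $\varepsilon$. If $s>1$, the minimality of $s$ gives $\xi>w_{s-1}$. Agent $i$ deviates to the following lead $x$.

- *Case I:* $s=1$ or $\xi>w_{s-1}+1$. Take $x=\xi$.
- *Case II:* otherwise. Take $x=\min\{w_{s-1}+1,\xi'\}$. Then $x\ge\xi$, and $x$ is a neighbor of $w_{s-1}$.

If $s<i$, then (7) gives $c(w_s)-c(x)\ge\delta-r>2\kappa$, so $w_s>x+2$. Let $h'$ be the new history, with sorted leads $w'_1<\dots<w'_i$. Then $w'_s=x$ and
$$c(w'_k)\ge p_k-\tau\ge e(k)\ \text{ for all }k,\qquad c(w'_k)\ge p_k+\eta\ \text{ for }k\ge s.\tag{9}$$
Hence $M(h')=0$. The costs of the $w_k$ are at most $D-\theta$ by Lemma 1(b), and $c(x)\le D-\delta+r\le D-\theta$. So $h'$ is regular.

**Step 2: three facts.** In this step and the next, payoffs and leads refer to the continuation of $h'$.

(F1) By Lemma 1, Agents $i+1,\dots,n-2$ are ahead of $n-1$ and $n$ and are not their neighbors. Also $b_{n-1}=B_{h'}(x_{n-1})$ and $b_n=B_{h'}(x_n)+1$.

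(F2) Let $z>x$ and $k=B_{h'}(z)$. Either $z$ has at most one neighbor in $h'$ and $c(z)\ge p_k+\eta$, or it has exactly two and $c(z)\ge p_k+\eta+r/6$. Indeed, each of the sets $\{w'_1,\dots,w'_{s-1}\}$ and $\{w'_s,\dots,w'_i\}$ contains at most one neighbor of $z$. A neighbor in the first set forces $x<z\le w_{s-1}+1$, hence $x=\xi'$ and $k=s$.

(F3) We have $x_{n-1}\notin[w'_k-1,w'_k]$ for every $k$. Otherwise (9) would give $v_{n-1}\le e(k-1)-e(k)+\kappa<-r-\varepsilon$. In particular, if $n-1$ is behind $i$ and $n$ is ahead of $i$, then $n-1$ and $n$ are not neighbors.

**Step 3: Agent $n$ is behind $i$.** Suppose instead that $x_n>x$.

*Type A.* We first show that
$$v_{n-1}\ge-r/2-3\varepsilon.\tag{10}$$
Let $z$ be the reply of $n$ if $n-1$ chooses $0$. If $|z|\le1$, then choosing $0$ gives $n-1$ at least $-r/2$. Otherwise the reply earns at least $\delta_1-r/2-2\varepsilon$ without having $n-1$ as a neighbor, since $n$ could have passed $n-1$. By choosing $z$ itself, Agent $n-1$ would have all the same neighbors and at most one agent fewer behind it. As $\delta_1$ is the largest gap, it would earn at least $-r/2-2\varepsilon$. In both cases (O) gives (10).

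If $x_{n-1}>x$, then (F1) and (F2), allowing for $n$ as a further neighbor, give
$$v_{n-1}\le e(k)-p_k-\eta-\min\{r/3,\ r/6+r/4\}=-r/2-\eta ,$$
where $k=b_{n-1}$. This contradicts (10).

If $x_{n-1}\le x$, then by (F1) and (F3) Agent $n-1$ has at most one neighbor, and any neighbor is behind it. With no neighbor, $v_{n-1}\le M(h')-r=-r$. With one, $k=b_{n-1}\ge1$, and (9) gives $v_{n-1}\le-r/6+\tau-r/2$. By (1), both contradict (10).

*Type B.* Agent $n-1$ has at most three neighbors: $n$, $i$, and one of the $w_k$. If $k=b_{n-1}\ge1$, then
$$v_{n-1}\le e(k)-p_k+\tau-r/4\le-r+\tau-r/4<-r-\varepsilon ,$$
which is impossible. So $b_{n-1}=0$, and by (F1) and (F3) Agent $n-1$ has no neighbor. Hence $c(x_{n-1})\le\varepsilon$. The deviation in which $n$ passes $n-1$ now gives $v_n\ge\delta_1-r/2-3\varepsilon$. But (F1)–(F3) give
$$v_n\le\delta_1-\eta-\min\{r/2,\ r/6+r/3\}=\delta_1-\eta-r/2 ,$$
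a contradiction.

**Step 4: the payoff of the deviation.** Both $n$ and $n-1$ end up behind $i$, so at least $s+1$ agents do. In Case I the deviation earns at least $R_s-\eta-\varepsilon-r$. In Case II it earns at least $R_s-\eta-\varepsilon-r/6-r/2$, which is larger by $r/3$.

The first claim follows from (O), (8) and $R_s\ge R_i$. The extra hypothesis of the second claim gives $s=i$ and $\xi\le w+1$, which is Case II. ∎

*Proof of Theorem 2.* Lemma 3 with $\eta=4\varepsilon$ gives
$$g_i\ge R_i-5\varepsilon-\gamma.\tag{11}$$
It suffices to show that $\sigma$ is the identity. The order then follows from Theorem 1, and the bounds on $c(x_i)$ follow from Lemma 2, (8) and (11).

**Under (ii).** Lemma 2, (8) and (11) give $R_i-R_{\sigma(i)}\le\tau+5\varepsilon+\gamma<\lambda$. Consecutive values of $R$ decrease by at least $\lambda$, so $\sigma(i)\le i$ for every $i$. Hence $\sigma$ is the identity.

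**Under (i).** Put $d_s=y_s-p_s\ge-3n\gamma$ and $f_i=g_i-R_i\ge-6\gamma$. Summing (8) gives $\sum_s d_s+\sum_i f_i=0$. Therefore
$$d_s,\ f_i\ \le\ (n-2)(3n+6)\gamma=(3n^2-12)\gamma\qquad\text{for all }s,i.\tag{12}$$
Take $\eta=3n^2\gamma$, which lies in $[4\varepsilon,r/6]$.

Suppose $\sigma$ is not the identity, and let $l$ be the largest index with $\sigma(l)\ne l$. Then $\sigma$ permutes $\{1,\dots,l\}$, so $l\ge2$ and $\max_{k<l}x_k=z_l$. By (12), $c(z_l)<p_l+\eta$. By Lemma 2, $c(z_l)\ge\delta$, so $z_l\ge\sqrt{\delta\beta_n}$ and
$$c(z_l+1)\ge p_l-3n\gamma+2\sqrt{\delta/\beta_n}\ge p_l+\eta .$$
The second part of Lemma 3 now gives
$$f_l\ge r/3-\eta-2\gamma\ge(3n^2-2)\gamma ,$$
contradicting (12). ∎

### D. Proof of Theorem 3

**Step 1: reduction.** Let $G_i=b_i^2-x_i^2+\rho_{b_i}$. A lead with $|x_i|>n$ is worse than $0$ under both $u_i$ and $G_i$, whatever follows. For $|x_i|\le n$, the hypotheses give $|u_i-E_n-G_i|<\alpha/2$. All values of $G_i$ are integer multiples of $\alpha$. So every SPE is also an SPE of the game with payoffs $G_i$. Fix one.

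Since $0<\rho_k<1/2$ for $k\ge1$,
$$G_i\ge0\iff b_i\ge|x_i|,\qquad\qquad G_i>0\iff b_i\ge\max\{|x_i|,1\}.$$
After any history, every remaining agent gets $G_i\ge0$, since it could choose $0$.

**Step 2: after any history, every remaining agent $i<n$ gets $G_i>0$.** Let $h$ be the history at its move. If $B_h(x)\ge x$ for some $x\ge1$, it can choose that $x$.

Otherwise $B_h(x)\le x-1$ for all $x\ge1$, with equality at $x=1$. Let $i$ choose the largest $x$ at which equality holds, and put $h'=(h,x)$. For $z>x$ we have $B_{h'}(z)=B_h(z)+1\le z-1$. The rearmost later mover would get a negative payoff at such a $z$, so it is behind $i$. Hence $b_i\ge B_h(x)+1=x$, and this choice gives $G_i>0$.

**Step 3: induction.** Call a history *simple* if its leads are distinct elements of $\{1,\dots,n-1\}$, and call the unused elements of this set *free*. We claim that after a simple history, the remaining agents other than $n$ take the free leads in decreasing order of $\rho$, and Agent $n$ takes $0$.

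If no lead is free, every nonzero choice gives Agent $n$ a negative payoff, so the claim holds. Now let $i<n$ move after a simple history $h$, and assume the claim for longer simple histories. Choosing a free lead $k$ then gives $i$ exactly $\rho_k$. So it suffices to show that its actual choice is free.

In the continuation of $h$, let $a_k$ be the lead of the agent that has $k$ agents behind it, so $a_0\le\dots\le a_{n-1}$. By Step 2, $b_i\ge\max\{|x_i|,1\}$, and hence $a_{b_i}\le b_i$. Let $k$ be least with $a_k\le k$.

Suppose $k\ge1$. Then $k\le a_{k-1}\le a_k\le k$. The agent with $k-1$ agents behind it has a negative payoff, so it belongs to $h$. The agent directly ahead of it has the same lead, so it moved earlier and also belongs to $h$. This contradicts simplicity.

Thus $a_0\le0$. The rearmost agent is therefore not in $h$, and its payoff is at most $0$. By Step 2 it is Agent $n$. Since it cannot obtain a positive payoff, for each $k\ge1$ fewer than $k$ of the other agents have leads below $k$. That is,
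$$a_k\ge k\qquad(1\le k\le n-1).$$
It follows that $x_i=a_{b_i}=b_i\in\{1,\dots,n-1\}$. An earlier mover with the same lead would have $k>b_i$ agents behind it and $a_k=b_i<k$, which is impossible. So $x_i$ is free, and the claim holds.

The empty history is simple and $\rho_{\pi(1)}>\dots>\rho_{\pi(n-1)}$. Hence $x_i=\pi(i)$ for $i<n$ and $x_n=0$. ∎
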